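\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[font={small}]{caption}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\true}{\texttt{True}}
\newcommand{\false}{\texttt{False}}

\begin{document}

\title{A Short Proof that Rejection-proof Kidney Exchange is $\Sigma_2^p$-complete for Fixed Cycle Bound $K \ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a kidney exchange program run jointly by several agents, a transplant plan is \emph{rejection-proof} if no agent gains by cancelling some of its exchanges and arranging internal ones instead. Blom, Smeulders and Spieksma showed that it is $\Sigma_2^p$-complete to decide whether a rejection-proof plan of at least a given value exists, for every fixed maximum cycle length $K \ge 3$ and every maximum chain length. We give a simpler proof of their theorem. The reduction starts from the standard quantified satisfiability problem, and uses one ring per variable and one vertex per clause. Its correctness rests on the fact that an even ring has exactly two perfect matchings. The instances have two agents, unit values and no non-directed donors, and the target is to cover all pairs but one.
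\end{abstract}

\section{Introduction}
A kidney patient whose willing donor is medically incompatible can still obtain a transplant by trading donors with other such \emph{pairs}. A kidney exchange program (KEP) arranges these trades in cycles of at most $K$ pairs, and in chains started by non-directed donors. Maximizing the number of transplants is NP-hard for every fixed $K \ge 3$ \citep{ABS07}. When several \emph{agents}, such as hospitals or countries, merge their pools, a further difficulty appears: the best plan overall may leave one agent worse off than it would be alone \citep{AR14}.

\citet{BSS22,BSS24} address this by asking for \emph{rejection-proof} solutions. Their main complexity result, Theorem~\ref{th:main} below, says that the associated decision problem is $\Sigma_2^p$-complete. The proof in \citet{BSS22} reduces from Adversarial (2,2)-SAT, a restricted satisfiability problem whose hardness is established in \citet{SBS24}. It uses gadgets of eleven vertices for variables and eight vertices for clauses, with a modification for $K \ge 4$. Four lemmas, which rely on a characterization of rejection-proofness by linear inequalities, determine how the gadgets can be packed. A counting argument then excludes deviations that do not correspond to truth settings. We know of no other approach to the theorem. The closest later work is by \citet{JLV25}, who settle the parameterized complexity of the problem under the Exponential Time Hypothesis. Their lower bound starts from Subgraph Isomorphism, a problem in NP, and they cite Blom et al.\ for $\Sigma_2^p$-completeness.

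In this paper, we give a reduction in which packings that do not correspond to truth settings never have to be examined. The target allows just one vertex to remain uncovered. An agent can then improve only by covering \emph{all} of its vertices. A single parity argument shows that both the proposed solution and any profitable deviation describe truth settings. The same argument serves all $K \ge 3$, and it needs no bound on the number of occurrences of a variable. The only result we use without proof is the completeness of quantified satisfiability \citep{Sto76,Wra76}.

The ingredients have precedents, and our contribution is the way they are combined. From \citet{BSS22} we keep the division of roles: shared cycles fix the existential variables, while a blue agent is free to reset the universal ones. Two agents and a target of all vertices but one also appear in the lower bound of \citet{JLV25}, and a single vertex signals unsatisfiability in \citet{SBS24}. A ring with two states is the classical variable gadget for 3-dimensional matching \citep{GJ79}. A clause vertex visited by a detour is familiar from the textbook reduction to Hamiltonian path \citep{Sip13}. Adding one new variable to every clause, so as to create a trivial satisfying assignment, is folklore.

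Section~\ref{sec:prelim} recalls the model and states the theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} closes with some remarks.

\section{Preliminaries and Notation}\label{sec:prelim}
We use the model of \citet{BSS22}. A compatibility graph is a directed graph $G = (V,A)$ whose vertices are pairs and non-directed donors. The set $V$ is partitioned into pools $V^i$, one for each agent $i \in \P$. An \emph{exchange} is either a directed cycle of length at most $K$, or a chain, that is, a path of length at most $L$ that starts at a non-directed donor and stays in one pool. An exchange is \emph{internal} to agent $i$ if all its vertices lie in $V^i$, and \emph{shared} if it meets several pools. A \emph{solution} is a set of vertex-disjoint exchanges, and it \emph{covers} the vertices of these exchanges.

Each exchange $e$ has a social value $w_e$ and a value $w^i_e$ to each agent $i$. As usual, these numbers are listed in the input or computable from it in polynomial time. For a solution $S$ we write $w(S) = \sum_{e \in S} w_e$ and $w^i(S) = \sum_{e \in S} w^i_e$. Under \emph{unit values}, $w(S)$ is the number of covered pairs and $w^i(S)$ is the number of covered pairs in $V^i$.

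\subsection{Rejection-proofness}
Suppose that a solution $S$ is proposed. A \emph{rejection strategy} of agent $i$ against $S$ is a solution $R$ in which every exchange is either internal to $i$, or an exchange of $S$ that meets $V^i$.

\begin{definition}[Rejection-proof]
A solution $S$ is rejection-proof if $w^i(R) \le w^i(S)$ for every agent $i \in \P$ and every rejection strategy $R$ of $i$ against $S$.
\end{definition}

For given $K$ and $L$, this leads to the following decision problem.

\medskip
\noindent{\bf Problem:} DecRP-KEP\\
{\bf Instance:} a compatibility graph $G$ with its pools and values, and an integer $t$.\\
{\bf Question:} is there a rejection-proof solution $S$ with $w(S) \ge t$?

\begin{theorem}[\citealp{BSS22}]\label{th:main}
For every fixed $K \ge 3$ and every $L \in \N$, DecRP-KEP is $\Sigma_2^p$-complete. It remains so with two agents, unit values and no non-directed donors.
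\end{theorem}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
We reduce from the following problem.

\medskip
\noindent{\bf Problem:} Adversarial SAT\\
{\bf Instance:} a CNF formula $\varphi$ over two disjoint sets of variables $X$ and $Y$.\\
{\bf Question:} is there a truth setting of $X$ that has no extension to $X \cup Y$ satisfying $\varphi$?
\medskip

This is the question whether $\exists X\, \forall Y\, \neg\varphi$ holds, where $\neg\varphi$ is in disjunctive normal form, and it is $\Sigma_2^p$-complete \citep{Sto76,Wra76}. After deleting repeated literals and tautological clauses, we may assume that no clause contains a variable twice.

\subsection*{Instance mapping}
Take a new variable $s$ and put $Z = X \cup Y \cup \{s\}$. We form a list of clauses $c_1, \dots, c_m$ over $Z$. It begins with
\[
c_1 = (s), \qquad c_2 = (s), \qquad c_3 = (\neg s),
\]
and continues with $c \vee s$ for each clause $c$ of $\varphi$. A truth setting $\theta$ of $Z$ with $\theta(s) = \true$ satisfies every clause in the list except $c_3$. Moreover,
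\begin{equation}\label{eq:switch}
\theta \text{ satisfies } c_3, \dots, c_m \quad\Longleftrightarrow\quad \theta(s) = \false \text{ and } \theta \text{ satisfies } \varphi.
\end{equation}
Let $n = 2K(m+1)$. The instance $f(\varphi)$ is built as follows; see Figure~\ref{fig:ring}.

\medskip
\noindent{\bfseries Rings:} each $z \in Z$ has a ring of vertices $z_0, \dots, z_{n-1}$, with indices modulo $n$, in which consecutive vertices are joined by arcs in both directions. We call $\{z_h, z_{h+1}\}$ a \emph{link}. Its \emph{label} is the literal $z$ if $h$ is even, and $\neg z$ if $h$ is odd.

\medskip
\noindent{\bfseries Clause vertices:} each clause $c_j$ has one vertex $d_j$. For each literal of $c_j$, say on the variable $z$, choose $h \in \{2Kj, 2Kj+1\}$ so that this literal is the label of $\{z_h, z_{h+1}\}$. We \emph{attach} $d_j$ to this link by adding the arcs $(d_j, z_h)$ and $(z_{h+1}, d_j)$.

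\medskip
\noindent{\bfseries Agents and target:} the green agent owns $d_1$, $d_2$, and the vertex $x_0$ for each $x \in X$. The blue agent owns all other vertices. We use unit values and set $t = |V| - 1$. Every vertex is a pair, so there are no chains and $L$ plays no role.

\medskip
The graph has $n|Z| + m$ vertices and can be constructed in polynomial time. Note that each ring has at most one green vertex, and that no clause vertex is adjacent to a vertex $x_0$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  v/.style={circle, draw, minimum size=9mm, inner sep=0pt, font=\small, fill=blue!15},
  lab/.style={below=4pt, font=\small}]
\node (l) at (-1.3,0) {$\cdots$};
\node[v] (a) at (0,0) {$x_{n-1}$};
\node[v, fill=green!35, very thick] (b) at (1.8,0) {$x_0$};
\node[v] (c) at (3.6,0) {$x_1$};
\node (m) at (5.1,0) {$\cdots$};
\node[v] (p) at (6.6,0) {$x_{h-1}$};
\node[v] (q) at (8.4,0) {$x_{h}$};
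\node[v] (r) at (10.2,0) {$x_{h+1}$};
\node (e) at (11.5,0) {$\cdots$};
\node[v] (d) at (9.3,1.6) {$d_j$};
\draw[latex-latex] (l) -- (a);
\draw[latex-latex] (a) -- node[lab] {$\neg x$} (b);
\draw[latex-latex] (b) -- node[lab] {$x$} (c);
\draw[latex-latex] (c) -- (m);
\draw[latex-latex] (m) -- (p);
\draw[latex-latex] (p) -- node[lab] {$x$} (q);
\draw[latex-latex] (q) -- node[lab] {$\neg x$} (r);
\draw[latex-latex] (r) -- (e);
\draw[-latex] (d) -- (q);
\draw[-latex] (r) -- (d);
\end{tikzpicture}
\caption{Part of the ring of a variable $x \in X$, with the vertex of a clause $c_j$ that contains $\neg x$. Here $h = 2Kj+1$, and only $x_0$ is green. The rings of $s$ and of the variables in $Y$ are entirely blue.}
\label{fig:ring}
\end{figure}

\subsection*{Packings and truth settings}
The attachments are spaced out only in order to exclude unintended short cycles.

\begin{lemma}\label{lem:exchanges}
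The exchanges of $f(\varphi)$ are the 2-cycles on links, and the 3-cycles $(d_j, z_h, z_{h+1})$ where $d_j$ is attached to $\{z_h, z_{h+1}\}$.
\end{lemma}
\begin{proof}
These cycles are exchanges because $K \ge 3$. Conversely, consider a cycle of length at most $K$. If it has no clause vertex, it lies in one ring. As $n > K$, it is then the 2-cycle on a link.

Otherwise, follow the cycle from a clause vertex $d_j$ to the next clause vertex $d_k$, where possibly $k = j$. The vertices in between form a path in one ring. The neighbours of $d_j$ have indices in $\{2Kj, 2Kj+1, 2Kj+2\}$, and likewise for $d_k$. If $k \ne j$, the path would thus have at least $2K - 2 > K$ arcs. So $k = j$, and the path runs from $z_h$ to $z_{h+1}$, where $\{z_h, z_{h+1}\}$ is the only link of this ring to which $d_j$ is attached. The long way round has $n - 1 > K$ arcs, so the path is a single arc.
\end{proof}

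In particular, every exchange contains exactly one link. We say that a solution \emph{encodes} a truth setting $\theta$ of $Z$ if the links in its exchanges are exactly those whose label is true under $\theta$. Such a solution covers all ring vertices.

\begin{lemma}\label{lem:encode}
The following hold in $f(\varphi)$.
\begin{enumerate}[label=(\alph*)]
\item A solution that misses at most one vertex of each ring encodes a truth setting. This setting satisfies $c_j$ whenever $d_j$ is covered.
\item Every truth setting $\theta$ is encoded by a solution $S_\theta$ that covers $d_j$ exactly when $\theta$ satisfies $c_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The links used in the ring of $z$ form a matching that misses at most one vertex. Since $n$ is even, this matching is perfect. It therefore consists of all links labelled $z$, or of all links labelled $\neg z$, which defines the truth value of $z$. If $d_j$ is covered, then the label of the link in its exchange is a true literal of $c_j$.

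(b) Take the 2-cycles on all links with a true label. For each satisfied clause $c_j$, choose one such link to which $d_j$ is attached, and enlarge its 2-cycle to the 3-cycle through $d_j$. These choices do not conflict, because no link has two clause vertices attached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
An instance of DecRP-KEP is a YES-instance exactly when there exists a solution $S$ with $w(S) \ge t$ such that, for all agents $i$ and all rejection strategies $R$ of $i$ against $S$, we have $w^i(R) \le w^i(S)$. Both $S$ and $R$ have polynomial size, and the conditions on a given triple $(S,i,R)$ can be tested in polynomial time. Hence the problem lies in $\Sigma_2^p$. For hardness, we show that $\varphi$ is a YES-instance if and only if $f(\varphi)$ is.

\medskip
$\Rightarrow)$ Take a truth setting of $X$ with no extension satisfying $\varphi$, and extend it to any setting $\theta$ of $Z$ with $\theta(s) = \true$. The solution $S_\theta$ covers every vertex except the blue vertex $d_3$. So it has value $t$, and the green agent cannot improve on it.

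Suppose that the blue agent has a better rejection strategy $R$. Then $R$ covers all blue vertices, so it misses at most one vertex of each ring. By Lemma~\ref{lem:encode}(a), it encodes a setting $\theta'$ that satisfies $c_3, \dots, c_m$. By~\eqref{eq:switch}, $\theta'$ satisfies $\varphi$. For each $x \in X$, the exchange of $R$ through the green vertex $x_0$ is not internal to blue, and hence belongs to $S_\theta$. The label of its link is then true under both $\theta$ and $\theta'$, so $\theta'(x) = \theta(x)$. This contradicts the choice of the setting of $X$. Thus $S_\theta$ is rejection-proof.

\medskip
$\Leftarrow)$ Let $S$ be a rejection-proof solution that misses at most one vertex. By Lemma~\ref{lem:encode}(a), it encodes a setting $\theta$. Since $S$ covers $d_1$ or $d_2$, we have $\theta(s) = \true$, and therefore $S$ misses the blue vertex $d_3$.

Suppose that some setting $\theta'$ of $X \cup Y$ agrees with $\theta$ on $X$ and satisfies $\varphi$, and put $\theta'(s) = \false$. By~\eqref{eq:switch} and Lemma~\ref{lem:encode}(b), the solution $S_{\theta'}$ covers all blue vertices, and neither $d_1$ nor $d_2$. An exchange of $S_{\theta'}$ that is not internal to blue must therefore contain $x_0$ for some $x \in X$. The only exchanges through $x_0$ are the 2-cycles on its two links, and both contain a blue vertex. As $\theta'(x) = \theta(x)$, the solutions $S$ and $S_{\theta'}$ use the same one. So $S_{\theta'}$ is a rejection strategy of the blue agent against $S$ that covers more blue vertices than $S$, a contradiction. Hence the restriction of $\theta$ to $X$ has no extension satisfying $\varphi$.
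\end{proof}

\section{Discussion}\label{sec:disc}
The proof shows slightly more than Theorem~\ref{th:main} states: for each fixed $K \ge 3$, the problem with two agents, unit values and no non-directed donors is $\Sigma_2^p$-complete already for the target $t = |V| - 1$. In this setting, neither the number of agents nor the number of uncovered vertices can be lowered, unless $\Sigma_2^p = \mathrm{NP}$. With one agent, every maximum solution is rejection-proof. With $t = |V|$, every solution that meets the target is rejection-proof, a collapse noted by \citet{JLV25}. In both cases the question is an ordinary kidney exchange problem, and lies in NP.

We have made no effort to keep the instances small. Every ring reserves room for every clause, so the number of vertices is quadratic in the size of $\varphi$ in the worst case. Finally, Lemma~\ref{lem:exchanges} depends on the bound $K$, so the argument says nothing about programs that allow cycles of arbitrary length.

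\end{document}
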